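# Sharp Thresholds for Constrained Sampling beyond Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sampling from a distribution proportional to $e^{-U}\mu$, where $\mu$ is a known constraint or prior and $U$ is an unknown potential with curvature between $m$ and $L$. Neither is assumed to be convex, and cost is the number of value and gradient queries to $U$. When $\mu$ is a product of copies of a fixed, suitably integrable measure $\nu$, we prove an exact dichotomy. If $\nu$ satisfies a restricted Brascamp–Lieb inequality, the cost is polynomial in the dimension $d$, the inverse error and $|\nabla U(0)|$. Otherwise, every algorithm needs exponentially many queries in the worst case. For $L$-smooth potentials on the cube $[-C,C]^d$, the transition occurs at $LC^2=1.708\ldots$ We also treat the nonconvex $\ell_p$ ball of radius $C$ with $0<p<1$. For fixed $p$, fixed accuracy and a fixed condition number $L/m>1$, polynomially many queries suffice if and only if $LC^2=O(d)$.

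**Keywords:** Bayesian computation; Brascamp–Lieb inequality; computational threshold; constrained sampling; nonconvex support; query complexity

## 1. Introduction

Many posterior distributions combine a smooth likelihood with a constraint or prior that is not log-concave. Bridge regression, which promotes sparsity through $\sum_i|x_i|^p$ with $p<1$, is a standard example [2]. Zhu [1] studied whether the fast rates of Metropolis-adjusted samplers survive the introduction of constraints. That work states a polynomial bound for $\ell_p$ balls with every $p>0$, and leaves nonconvex potentials for future research. Both points raise the same question: exactly how much convexity does efficient sampling require?

Earlier work gives three kinds of partial answers. Firstly, there are sufficient conditions. The proximal sampler converges under a Poincaré inequality [3–5], and there are recent guarantees for nonconvex domains [6,7]. For spin systems, a criterion of Helffer [8], presented by Ledoux in [9], gives a dimension-free Poincaré inequality when the single-site spectral gaps dominate the interaction. Secondly, quadratic potentials can be handled under a spectral condition [10–12]. For Ising models, that condition is computationally sharp under standard hardness assumptions [13,14]. Thirdly, general smooth potentials admit exponential upper and lower bounds [15,16], and $\ell_p$ minimization with $p<1$ is NP-hard [17]. To our knowledge, an exact threshold for general smooth potentials and general product priors was not known.

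In this paper, we determine that threshold. It is expressed by a Brascamp–Lieb inequality [18] for one factor of the prior, required only for potentials with curvature between $m$ and $L$. This inequality passes to products and yields a polynomial sampler. Conversely, any violation of it, however small, can be amplified across the factors to hide almost all of the posterior mass. We evaluate the threshold exactly for the cube and up to constants for the bridge prior.

The $\ell_p$ ball is not a product and needs a different argument. We show that, under any $L$-smooth potential, a typical point has only $O(1+s)$ large coordinates, where $s=(LC^2/d)^{p/(2-p)}$. For $s$ between a large constant and $d$, the logarithm of the query complexity then has order $s\log(ed/s)$.

Section 2 describes the problem and Section 3 the algorithms. Section 4 states the main results, and Section 5 works out examples. Appendix A contains two basic tools, and Appendix B contains the proofs.

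**Notation:** We write $|x|$ for the Euclidean norm and $|x|_p=(\sum_i|x_i|^p)^{1/p}$. The relation $A\preceq B$ means that $B-A$ is positive semi-definite. A distribution $\mathbb P^0$ is $\beta$-warm for $\Pi$ if $\mathbb P^0\le\beta\Pi$. Throughout, $\lambda=L-m>0$.

## 2. Preliminaries and Problem Set-Up

### 2.1. Problem Set-Up

For real numbers $m<L$, let $\mathcal U_d(m,L)$ consist of the differentiable functions on $\mathbb R^d$ such that
$$\frac m2|y-x|^2\le U(y)-U(x)-\nabla U(x)^{\mathrm T}(y-x)\le\frac L2|y-x|^2$$
for all $x,y$. Equivalently, $U-m|x|^2/2$ is convex and $U-L|x|^2/2$ is concave. We allow $m\le0$.

Given a known probability measure $\mu$, the target is $\mu_U\propto e^{-U}\mu$. A hard constraint corresponds to a uniform $\mu$. A randomized algorithm may adaptively query $(U(x),\nabla U(x))$ at any $x\in\mathbb R^d$. Its cost on a class of potentials is the worst-case expected number of queries. It has error $\varepsilon$ if its output is within total variation distance $\varepsilon$ of $\mu_U$ for every $U$ in the class.

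### 2.2. The Restricted Brascamp–Lieb Inequality

Let $\nu$ be a Borel probability measure on $\mathbb R^k$. It need not have a density.

**Assumption 1.** *There is $m_0<m$ such that $\int e^{-m_0|x|^2/2}\,\mathrm d\nu<\infty$.*

This holds automatically if $m>0$ or if $\nu$ has compact support.

**Definition 1.** *The measure $\nu$ satisfies $\mathrm{BL}(m,L)$ if Assumption 1 holds and*
$$\mathrm{Var}_{\nu_U}(f)\le\mathbb E_{\nu_U}\big[\nabla f^{\mathrm T}(\nabla^2U-mI)^{-1}\nabla f\big]\tag{1}$$
*for every $f\in C_c^\infty(\mathbb R^k)$ and every $U\in C^2(\mathbb R^k)$ with $(m+\delta)I\preceq\nabla^2U\preceq(L-\delta)I$ for some $\delta>0$.*

For $m>0$, every log-concave measure satisfies this condition [18]. The upper bound $L$ prevents $U$ from isolating fine features of $\nu$, so many other measures satisfy it too. Restricting a functional inequality to a class with one-sided curvature bounds is an idea used for transport inequalities in [19].

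## 3. The Sampling Algorithms

### 3.1. Sampling under the Restricted Inequality

Suppose that $\mu$ satisfies $\mathrm{BL}(m-\delta,L)$ for some $\delta>0$. Put
$$\kappa_*=1+\lambda/\delta,\qquad P_\theta\propto e^{-L|x|^2/2+\theta^{\mathrm T}x}\mu .$$

**Algorithm 1** (Initialization)

1. Set $a_0=0$.
2. For $j=0,1,\ldots$, set $\theta_j=La_j-\nabla U(a_j)$ and let $a_{j+1}$ be the mean of $P_{\theta_j}$.
3. At the first $j$ with $\lambda\kappa_*|a_{j+1}-a_j|^2\le2$, output a sample from $P_{\theta_j}$.

**Algorithm 2** (One step from $x$, with step size $h$)

1. Draw $y\sim\mathcal N(x,hI)$ and set $U_y(z)=U(y)+\nabla U(y)^{\mathrm T}(z-y)+m|z-y|^2/2$.
2. Draw $z$ from the distribution proportional to $e^{-U_y(z)-|z-y|^2/(2h)}\mu(\mathrm dz)$.
3. Move to $z$ with probability $e^{U_y(z)-U(z)}$. Otherwise, return to step 2.

Algorithm 2 is the proximal sampler of [3], with a linearized proposal similar to that of [5]. When $\mu$ is a product, every operation on $\mu$ in both algorithms splits over the factors.

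### 3.2. Sampling on the Nonconvex Norm Ball

Let $0<p<1$ and $U\in\mathcal U_d(-L,L)$. Rescale the ball to $\mathcal X=\{x:\sum_i|x_i|^p\le d\}$, with $L$ now denoting the rescaled constant. Define
$$\Phi(x)=\sum_{i=1}^d\min(Lx_i^2,1).$$
Let $z(x)$ round each coordinate of $x$ toward zero to a multiple of $L^{-1/2}$.

**Algorithm 3** (Rejection from a sparse net, with parameter $K$)

1. Set $\mathcal X_K=\{x\in\mathcal X:\Phi(x)\le K\}$ and query every point of $\{z(x):x\in\mathcal X_K\}$.
2. Set $\hat U(x)=U(z(x))+\nabla U(z(x))^{\mathrm T}(x-z(x))$.
3. Draw $x$ with density proportional to $e^{-\hat U}$ on $\mathcal X_K$. Accept it with probability $e^{\hat U(x)-U(x)-K/2}$, repeating until acceptance.

## 4. Theoretical Results

### 4.1. Properties of the Restricted Inequality

Let $J$ be an open interval. We call $u\in C^2(\mathbb R^k\times J)$ a *test family* if its second derivatives are bounded, $u(x,t)-m|x|^2/2$ is jointly convex, and $\nabla_x^2u\preceq LI$.

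**Proposition 1.** *Under Assumption 1, $\nu$ satisfies $\mathrm{BL}(m,L)$ if and only if*
$$F(t)=-\log\int e^{-u(x,t)}\,\nu(\mathrm dx)$$
*is convex for every test family $u$.*

**Proposition 2.** *If $\nu_1,\ldots,\nu_n$ satisfy $\mathrm{BL}(m,L)$, so does their product $\mu$ on $\mathbb R^d$. Moreover, if $m<m_1\le L$ and $U$ has curvature between $m_1$ and $L$, then*
$$\mathrm{Var}_{\mu_U}(f)\le\frac{\mathbb E_{\mu_U}|\nabla f|^2}{m_1-m}\tag{2}$$
*for every $C^1$ function $f$ with bounded gradient.*

**Remark 1.** Proposition 1 is a restricted version of the classical link between the Prékopa and Brascamp–Lieb theorems [18,20]. Proposition 2 can be viewed as a weighted form of Helffer's criterion [8,9].

### 4.2. Complexity Bounds for Product Priors

**Theorem 1.** *Let $\mu$ be a product of measures satisfying $\mathrm{BL}(m-\delta,L)$, where $\delta>0$. Let $U\in\mathcal U_d(m,L)$ and $\varepsilon\in(0,1/2]$. From a $\beta$-warm start, Algorithm 2 with $h=\{2\lambda(d+\log\beta)\}^{-1}$ reaches error $\varepsilon$ in*
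$$O\big(\kappa_*(d+\log\beta)\log(\beta/\varepsilon)\big)$$
*expected queries. Algorithm 1 provides a start with $\beta=e\kappa_*^{d/2}$ in at most $2+\kappa_*\log(1+\lambda\kappa_*|a_1|^2)$ queries.*

Our main result shows that the restricted inequality is also necessary.

**Theorem 2.** *Fix $m<L$ and a probability measure $\nu$ on $\mathbb R^k$ satisfying Assumption 1. Let $\mu=\nu^{\otimes n}$ and $d=kn$. All constants below depend only on $\nu,m,L$.*

*(i) If $\nu$ satisfies $\mathrm{BL}(m,L)$, there is an algorithm with error $\varepsilon$ on $\mathcal U_d(m,L)$ whose expected number of queries is polynomial in $d$, $1/\varepsilon$ and $|\nabla U(0)|$.*

*(ii) Otherwise, there is $c>0$ such that, for all large $d$, every algorithm with error $1/2$ on $\{U\in\mathcal U_d(m,L):|\nabla U(0)|\le d\}$ has cost at least $e^{cd}$.*

**Remark 2.** The dichotomy includes the critical case and leaves no intermediate regime. The lower bound allows unlimited computation between queries and uses no hardness assumption.

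### 4.3. Complexity Bounds for the Nonconvex Norm Ball

**Theorem 3.** *Fix $0<p<1$, $\kappa>1$ and $\varepsilon\in(0,1/2]$. Let $\mu$ be uniform on $\{x\in\mathbb R^d:|x|_p\le C\}$, let $L>0$, and set*
$$s=\min\Big\{d,\ \max\big\{1,(LC^2/d)^{p/(2-p)}\big\}\Big\}.$$
*There are positive constants $c_1,c_2,s_0$, depending only on $p,\kappa,\varepsilon$, such that:*

*(i) Algorithm 3, suitably tuned, has error $\varepsilon$ on $\mathcal U_d(-L,L)$ and cost at most $\exp\{c_1s\log(ed/s)\}$, provided that $LC^2\le d^{2/p}$.*

*(ii) If $s\ge s_0$, every algorithm with error $1/2$ on $\mathcal U_d(L/\kappa,L)$ has cost at least $\exp\{c_2s\log(ed/s)\}$.*

*In particular, for either class, polynomial cost is attainable if and only if $LC^2=O(d)$.*

**Remark 3.** Algorithm 3 of [1] maps the $\ell_p$ ball to a Euclidean ball without transforming the potential or including the Jacobian. Its stationary law is therefore not the target in general. Part (ii) shows that, for $p<1$, no correction can give a bound polynomial in $d$ and $L$. Part (i) bounds queries only, and we make no claim about its arithmetic cost.

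## 5. Examples

### 5.1. Nonconvex Potentials on the Cube

Let $\Lambda(L,C)$ be the first Dirichlet eigenvalue of $w\mapsto-w''+Lxw'$ on $[-C,C]$. Let $t_*=1.3069\ldots$ be the positive root of
$$e^{t^2/2}=t\int_0^te^{r^2/2}\,\mathrm dr.$$

**Corollary 1.** *For the uniform measure on $[-C,C]^d$, case (i) of Theorem 2 holds if $m\ge-\Lambda(L,C)$, and case (ii) holds otherwise. For $m=-L<0$, the condition is $LC^2\le t_*^2=1.708\ldots$*

### 5.2. Bayesian Bridge Priors

**Corollary 2.** *Let $\nu\propto e^{-\gamma|x|^p}\mathrm dx$ on $\mathbb R$, where $\gamma>0$, $0<p<1$ and $L\ge2m>0$. Case (i) of Theorem 2 holds if $\gamma\le mL^{p/2-1}/3$. Case (ii) holds if $\gamma>C_p\,mL^{p/2-1}$, where $C_p$ depends only on $p$.*

A sufficiently weak nonconvex penalty can thus be applied to every coordinate, with strength independent of $d$.

### 5.3. Disconnected Constraints

Suppose that the support of $\nu$ on $\mathbb R$ is not an interval. A smooth function that changes from 0 to 1 inside a gap violates (2). Under Assumption 1, case (ii) therefore holds for every $m<L$. This includes $\{-1,1\}^d$, where weak quadratic interactions are tractable [10,11]. General smooth potentials and quadratic potentials have different thresholds.

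## 6. Discussion and Conclusions

For identical product priors, one inequality on a single factor decides between polynomial and exponential query complexity. For nonconvex $\ell_p$ balls, polynomial complexity ends at $LC^2\asymp d$. We have not optimized the polynomial in Theorem 2, and we locate the bridge threshold only up to a constant depending on $p$. A characterization for general non-product constraints remains open.

## Appendix A. Two Basic Tools

The first lemma is the usual argument for hiding information from an oracle algorithm; see [16,21].

**Lemma A1.** *Fix a potential $U_0$. Let $(U_\sigma,B_\sigma)$ be drawn at random from a finite family, where $B_\sigma$ is closed and $U_\sigma=U_0$ outside $B_\sigma$. Suppose that $\mathbb P(x\in B_\sigma)\le\alpha$ for every $x$, and that $\mu_{U_\sigma}(B_\sigma)\ge7/8$ for every $\sigma$. Then the cost $Q$ of any algorithm with error $1/2$ on this family satisfies $8Q+1\ge1/(4\alpha)$.*

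**Proof.** On $U_\sigma$, the output lies in $B_\sigma$ with probability at least $3/8$. By Markov's inequality, this happens within $8Q$ queries with probability at least $1/4$. Run the algorithm on $U_0$ with the same randomness and this query limit. The two runs agree until a query enters $B_\sigma$. The second run generates at most $8Q+1$ points, including its output, independently of $\sigma$. Hence $(8Q+1)\alpha\ge1/4$. □

Our hard potentials have Lipschitz gradients. They can be made smooth by convolution with an even smooth kernel of small radius $r$. This preserves the curvature bounds, enlarges $B_\sigma$ by at most $r$, and changes the potentials uniformly by $O(r^2)$.

The second lemma is the Poincaré contraction of [4]. We include a proof that does not require a density.

**Lemma A2.** *Suppose that $\mathrm{Var}_\Pi f\le\delta^{-1}\mathbb E_\Pi|\nabla f|^2$ for all $C^1$ functions with bounded gradient. Let $X\sim\Pi$ and $Y=X+\sqrt hZ$, with $Z$ an independent standard Gaussian. The Gibbs transition $X\to Y\to X'$ has norm at most $(1+\delta h)^{-1}$ on mean-zero functions in $L^2(\Pi)$.*

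**Proof.** For bounded $g$, put $Tg(x)=\mathbb Eg(x+\sqrt hZ)$. Then $\nabla Tg(x)=h^{-1/2}\mathrm{Cov}(g(x+\sqrt hZ),Z)$. Bessel's inequality gives $h|\nabla Tg(x)|^2\le\mathrm{Var}(g(Y)\mid X=x)$. Therefore
$$\delta h\,\mathrm{Var}\,Tg(X)\le\mathrm{Var}\,g(Y)-\mathrm{Var}\,Tg(X).$$
The transition operator is $TT^*$, which proves the claim. □

## Appendix B. Proofs

### Appendix B.1. Proof of Proposition 1

Locally uniformly in $t$, a test family satisfies $u\ge m|x|^2/2-O(1+|x|)$ and $|u_t|=O(1+|x|)$. Assumption 1 thus permits differentiation under the integral:
$$F''=\mathbb Eu_{tt}-\mathrm{Var}(u_t),\tag{A1}$$
with moments taken under $\nu_{u(\cdot,t)}$.

Assume $\mathrm{BL}(m,L)$. By mollification and cutoff, (1) extends to $C^1$ functions with bounded gradient. Replace $u$ by the test family $(1-\eta)u+\eta(m+L)|x|^2/4$, whose Hessian in $x$ satisfies the strict bounds of Definition 1. Applying (1) to $u_t$ gives
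$$F''\ge\mathbb E\big[u_{tt}-u_{xt}^{\mathrm T}(\nabla_x^2u-mI)^{-1}u_{xt}\big]\ge0,$$
since the integrand is a Schur complement of a positive semi-definite matrix. Let $\eta\downarrow0$ and use dominated convergence.

Conversely, suppose that $(U,f)$ violates (1). Subtract a constant so that $\mathbb E_{\nu_U}f=0$. By uniform approximation, there are $\eta>0$ and a smooth function $q$, constant outside a compact set, such that
$$q\ge\nabla f^{\mathrm T}(\nabla^2U-mI)^{-1}\nabla f+\eta,\qquad\mathbb E_{\nu_U}q<\mathrm{Var}_{\nu_U}f.$$
Define
$$u(x,t)=U(x)-tf(x)+\tfrac12t^2q(x).\tag{A2}$$
At $t=0$, the Hessian of $u-m|x|^2/2$ is
$$\begin{pmatrix}\nabla^2U-mI&-\nabla f\\-\nabla f^{\mathrm T}&q\end{pmatrix}.$$
Its entries are bounded, its upper block is at least $\delta I$, and the Schur complement is at least $\eta$. It is therefore uniformly positive definite. The Hessian changes by $O(|t|)$ uniformly in $x$, and $\nabla^2U\preceq(L-\delta)I$. Hence $u$ is a test family on an interval around zero. By (A1),
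$$F'(0)=0,\qquad F''(0)=\mathbb E_{\nu_U}q-\mathrm{Var}_{\nu_U}f<0.\tag{A3}$$
Thus $F$ is not convex. □

### Appendix B.2. Proof of Proposition 2

It suffices to treat two factors. Let $u(x,y,t)$ be a test family for $\nu_1\otimes\nu_2$, and put
$$\bar u(y,t)=-\log\int e^{-u(x,y,t)}\,\nu_1(\mathrm dx).$$
Along any open segment in $(y,t)$, the function $u-m|y|^2/2$ is a test family for $\nu_1$. By Proposition 1, $\bar u-m|y|^2/2$ is jointly convex. Moreover,
$$\nabla^2\bar u=\mathbb E\nabla^2_{(y,t)}u-\mathrm{Cov}(\nabla_{(y,t)}u)\preceq\mathbb E\nabla^2_{(y,t)}u.$$
Hence $\nabla_y^2\bar u\preceq LI$, and the full Hessian of $\bar u$ is bounded on both sides. So $\bar u$ is a test family for $\nu_2$. Its marginal is convex, and Proposition 1 gives $\mathrm{BL}(m,L)$ for the product.

For (2), let $U^{(\eta)}$ be a mollification of $U$ at radius $\eta$. Apply (1) to $(1-\eta)U^{(\eta)}+\eta(m+L)|x|^2/4$. Its Hessian exceeds $mI$ by at least $(1-\eta)(m_1-m)I$. Let $\eta\downarrow0$. □

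### Appendix B.3. Proof of Theorem 1

*Convergence.* By (2), $\mu_U$ has Poincaré constant at most $1/\delta$. Since $U_y\le U$, the rejection step samples the conditional law in Lemma A2 exactly. After $N$ steps, the error is at most $\sqrt\beta(1+\delta h)^{-N}$. It suffices to take
$$N=\lceil\{1+(\delta h)^{-1}\}\log(\beta/\varepsilon)\rceil.$$

*Cost of a step.* Given $Y=y$, the expected number of proposals is $\mathbb E[e^{U(X')-U_y(X')}\mid Y=y]$. The exponent is at most $\lambda|X'-y|^2/2$. Warmness is preserved, so the law of $(Y,X')$ is at most $\beta$ times the stationary law, under which $Y-X'\sim\mathcal N(0,hI)$. Jensen's inequality bounds the expected number of proposals by
$$\big(\mathbb Ee^{|X'-Y|^2/(4h)}\big)^{2\lambda h}\le(\beta2^{d/2})^{2\lambda h}\le e.$$

*Initialization.* Inequality (2) gives $\mathrm{Cov}(P_\theta)\preceq\chi I$ for every $\theta$, where $\chi=1/(\lambda+\delta)$. This covariance is the Hessian of the log-Laplace transform. Consequently, the mean of $P_\theta$ is $\chi$-Lipschitz in $\theta$, and
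$$\mathbb E_{P_\theta}e^{v^{\mathrm T}(X-\mathbb EX)}\le e^{\chi|v|^2/2}.$$
The function $W=L|x|^2/2-U$ is convex with $\lambda$-Lipschitz gradient, and $\theta_j=\nabla W(a_j)$. Since $\lambda\chi=1-1/\kappa_*$, we obtain $|a_{j+1}-a_j|\le(1-1/\kappa_*)^j|a_1|$. This proves the bound on the number of iterations.

At termination, put $D(x)=W(x)-W(a_j)-\theta_j^{\mathrm T}(x-a_j)$. Then $0\le D\le\lambda|x-a_j|^2/2$ and $\mu_U\propto e^DP_{\theta_j}$. With $Z$ a standard Gaussian,
$$\frac{\mathrm dP_{\theta_j}}{\mathrm d\mu_U}\le\mathbb E_{P_{\theta_j}}e^D\le\mathbb E_Z\mathbb E_{P_{\theta_j}}e^{\sqrt\lambda Z^{\mathrm T}(X-a_j)}\le\kappa_*^{d/2}e^{\lambda\kappa_*|a_{j+1}-a_j|^2/2}\le e\kappa_*^{d/2}.\qquad□$$

### Appendix B.4. Proof of Theorem 2

*Part (i).* Write $G=|\nabla U(0)|$, normalize $U(0)=0$, and put $b=(m-m_0)/4$. Then
$$\frac{m_0}2|x|^2+b|x|^2-\frac{G^2}{4b}\le U(x)\le\frac{L+1}2|x|^2+\frac{G^2}2.$$
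Assumption 1 gives $\mathbb E_{\mu_U}e^{b|X|^2}\le e^{O(d+G^2)}$. By Jensen's inequality, $\mathbb E_{\mu_U}|X|^2=O(d+G^2)$.

Let $D(x)=L|x|^2/2-U(x)+\nabla U(0)^{\mathrm T}x$, which lies in $[0,\lambda|x|^2/2]$. For $0<\eta<1$, we have $U+\eta D\in\mathcal U_d(m+\eta\lambda,L)$ and
$$\|\mu_{U+\eta D}-\mu_U\|_{\mathrm{TV}}\le1-\mathbb E_{\mu_U}e^{-\eta D}=O\big(\eta(d+G^2)\big).$$
Choose $\eta$ to be a small constant times $\varepsilon/(d+G^2)$. Apply Theorem 1 to $U+\eta D$ with error $\varepsilon/2$ and $\delta=\eta\lambda$. Here $\kappa_*=1/\eta$ and $|a_1|=O(\sqrt d+G)$, so the cost is polynomial.

*Part (ii).* Take $U,f,q,u,F$ from (A2). By (A3), there are $t_1,\tau>0$ such that $u$ is a test family on a neighborhood of $[-t_1,t_1]$ and
$$F(\pm t_1)\le F(0)-2\tau t_1.$$
Write $x=(x_1,\ldots,x_n)$ with $x_i\in\mathbb R^k$. For uniformly random $\sigma\in\{-1,1\}^n$, define
$$U_0(x)=\sum_iU(x_i),\qquad U_\sigma(x)=\min_{0\le t\le t_1}\Big\{\sum_iu(x_i,\sigma_it)+n\tau t\Big\}.$$

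First, $U_\sigma$ belongs to the class. The function $U_\sigma-m|x|^2/2$ is a partial minimum of a jointly convex function, so it is convex. The function $U_\sigma-L|x|^2/2$ is a minimum of concave functions, so it is concave. The gradient of $U_\sigma$ equals that of the expression in braces at a minimizing $t$. Hence $|\nabla U_\sigma(0)|=O(\sqrt n)$.

Second, the modification is hidden. Put $S_\sigma(x)=\sum_i\sigma_if(x_i)$ and $B_\sigma=\{S_\sigma\ge n\tau\}$. Then
$$U_\sigma(x)-U_0(x)=\min_{0\le t\le t_1}\Big\{t\,(n\tau-S_\sigma(x))+\frac{t^2}2\sum_iq(x_i)\Big\},$$
which vanishes outside $B_\sigma$ because $q>0$. For every fixed $x$, Hoeffding's inequality gives
$$\mathbb P(x\in B_\sigma)\le\exp\{-n\tau^2/(2\|f\|_\infty^2)\}.$$

Third, the hidden set carries almost all of the mass. Let $Z_\sigma$ and $Z_0$ be the normalizing constants. Choosing $t=t_1$ in the minimum yields
$$Z_\sigma\ge\exp\Big\{-\sum_iF(\sigma_it_1)-n\tau t_1\Big\}\ge Z_0e^{n\tau t_1}.$$
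Therefore $\mu_{U_\sigma}(B_\sigma^c)\le Z_0/Z_\sigma\le e^{-n\tau t_1}$. Lemma A1 completes the proof. □

### Appendix B.5. Proof of Theorem 3(i)

Use the scaling of Section 3.2, which replaces $L$ by $LC^2d^{-2/p}\le1$. If the original parameters satisfy $LC^2<d$, first increase $L$ until equality holds. With $a=L^{-1/(2-p)}\ge1$, we then have $s=da^{-p}\in[1,d]$.

**Lemma A3.** *For every $U\in\mathcal U_d(-L,L)$, we have $\mathbb E_{\mu_U}\Phi^2\le C_ps^2$.*

**Proof.** We move two coordinates of intermediate size in opposite directions. By concavity this frees part of the constraint, which lets a third coordinate range over a much longer interval.

Set $t_1=2^{1/p}$ and $M=10^4t_1$. Choose $b_p>0$ such that $(1+r)^p\le1+pr-b_pr^2$ for $|r|\le1/2$, and define $A>0$ by $b_pA^2=M^p$. Choose $c\in(0,1)$ with $c^{2-p}\max(A^2,M^2)\le1$. Let $t_0>t_1$ be a sufficiently large constant depending on $p$. Call coordinate $i$ *medium* if $t_0\le|x_i|\le ca$, and write $\omega_i=\min(Lx_i^2,1)$.

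For distinct $i,j,l$, let $E\subset\mathcal X$ be the set where $i,j$ are medium and $|x_l|\le t_1$. We claim that
$$\mathbb E[\omega_i\omega_j\mathbf 1_E]\le\tfrac1{16}\mathbb E[\omega_i\omega_j].\tag{A4}$$

Assume that $E$ is non-empty. For $x\in E$, put $y_i=|x_i|^p$, $y_j=|x_j|^p$ and $\Delta=A\sqrt{\min(y_i,y_j)}$. For $w\in[-M,M]$, define $v$ by
$$v_i=x_i\Delta/y_i,\qquad v_j=-x_j\Delta/y_j,\qquad v_l=w,$$
with all other coordinates zero. Both $\Delta/y_i$ and $\Delta/y_j$ are at most $At_0^{-p/2}\le1/2$. The first-order terms cancel, so
$$|x_i\pm v_i|^p+|x_j\pm v_j|^p\le y_i+y_j-b_pA^2.$$
Since $|x_l\pm w|^p\le|x_l|^p+M^p$, both points $x\pm v$ lie in $\mathcal X$.

Next, $Lx_i^2\le c^{2-p}y_i$ gives $Lv_i^2\le c^{2-p}A^2\le1$, and likewise for $j$. The existence of a medium coordinate implies $a\ge1/c$, so $Lw^2\le1$. Smoothness gives $U(x+v)+U(x-v)\le2U(x)+3$. Each of $\omega_i,\omega_j$ decreases by at most a factor of 4 under the move. Thus $g=\omega_i\omega_je^{-U}$ satisfies
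$$g(x)\le16e^{3/2}\,\frac{g(x+v)+g(x-v)}2.\tag{A5}$$

For either sign, the map $(x_i,x_j)\mapsto(x_i\pm v_i,x_j\pm v_j)$ preserves quadrants. In the coordinates $(y_i,y_j)\in[t_0^p,\infty)^2$, it is
$$(y_i,y_j)\mapsto\big(y_i(1\pm\Delta/y_i)^p,\ y_j(1\mp\Delta/y_j)^p\big).$$
Differentiation shows that its difference from the identity has Lipschitz constant $O(At_0^{-p/2})$. For large $t_0$, it is therefore injective with Jacobian at least $1/2$ almost everywhere. Returning to $(x_i,x_j)$ multiplies the Jacobian by $\{(1\pm\Delta/y_i)(1\mp\Delta/y_j)\}^{1-p}\ge1/4$.

Integrate (A5) over $E$ and average over $w$. Change variables in $(x_i,x_j)$, and replace $w$ by $x_l\pm w$. The original $x_l$ ranges over an interval of length $2t_1$, so
$$\int_Eg\le16e^{3/2}\cdot8\cdot\frac{t_1}M\int_{\mathcal X}g\le\frac1{16}\int_{\mathcal X}g.$$
This is (A4).

Every $x\in\mathcal X$ has at least $d/2$ coordinates with $|x_l|\le t_1$. Let $\Phi_{\rm med}$ be the sum of $\omega_i$ over the medium coordinates. Summing (A4) over $i,j,l$ and using $\omega_i^2\le\omega_i$ gives
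$$\mathbb E\Phi_{\rm med}^2\le\mathbb E\Phi+\tfrac18\mathbb E\Phi^2.$$
The coordinates below $t_0$ contribute at most $t_0^2Ld\le t_0^2s$ to $\Phi$. Those above $ca$ contribute at most $s/c^p$. Hence
$$\mathbb E\Phi^2\le2\mathbb E\Phi+\tfrac14\mathbb E\Phi^2+O_p(s^2).$$
The lemma follows because $s\ge1$. □

Take $K=\min(d,\lceil C's\rceil)$, where $C'\ge1$ is large in terms of $p$ and $\varepsilon$. By Lemma A3, $\mu_U(\mathcal X_K)\ge1-\varepsilon$.

On $\mathcal X_K$ we have $L|x-z(x)|^2\le\Phi(x)\le K$, so $|U-\hat U|\le K/2$. Algorithm 3 therefore samples $\mu_U(\cdot\mid\mathcal X_K)$ exactly, with at most $e^K$ expected proposals.

It remains to count the net. The integer vector $\xi=\sqrt L\,z(x)$ has at most $K$ nonzero entries and satisfies $\sum_i|\xi_i|^p\le d$. With $r=(K/d)^{1+1/p}\le1$, the number of such vectors is at most
$$r^{-K}e^K\Big(1+r\sum_{j\in\mathbb Z\setminus\{0\}}e^{-K|j|^p/d}\Big)^d\le(d/K)^{(1+1/p)K}e^{O_p(K)}.$$
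Here we used that the inner sum is at most $2\Gamma(1+1/p)(d/K)^{1/p}$. This proves the stated cost. □

### Appendix B.6. Proof of Theorem 3(ii)

Again rescale to $\mathcal X$, so that $s\le dL^{p/(2-p)}$. Put $m=L/\kappa$ and $L_0=(L+m)/2$. For a large constant $A\ge11$, with $s_0\ge A$, define
$$j=\lfloor s/A\rfloor,\qquad b=(d/j)^{1/p},\qquad\mathcal E=L_0b^2j.$$
Then $b\ge1$ and
$$\mathcal E=L_0b^{2-p}d\ge\tfrac12A^{(2-p)/p}d.\tag{A6}$$

Let $\alpha=(2-p)/\{2(1-p)\}$ and $\zeta=1/\{2(1-p)\}$. The weighted arithmetic–geometric mean inequality gives $t^2/2-\alpha t\ge-\zeta|t|^p$ for all real $t$, with equality at 0 and 1. Hence
$$U_0(x)=\frac{L_0}2|x|^2-\alpha L_0b\sum_ix_i\ge-\zeta\mathcal E\quad\text{on }\mathcal X.$$
Equality holds at $z_S=b\mathbf 1_S$ for every set $S$ of $j$ coordinates.

A random $j$-set meets a fixed one in more than $j/2$ elements with probability at most $2^j(j/d)^{j/2}$. Greedy selection thus gives a family with pairwise intersections at most $j/2$ and size
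$$N\ge\{d/(4j)\}^{j/2}\ge\exp\Big\{\frac s{4A}\log\frac{ed}s\Big\}.$$
The closed balls $B_S$ of radius $\rho=b\sqrt j/3$ around the corresponding points $z_S$ are disjoint. Define
$$U_S(x)=U_0(x)-\frac{\lambda\rho^2}{16}\Big(1-\frac{|x-z_S|^2}{\rho^2}\Big)_+^2.$$
The subtracted function has a $(\lambda/2)$-Lipschitz gradient, so $U_S\in\mathcal U_d(m,L)$. Within distance $\rho/2$ of $z_S$, it is at least $c_\kappa\mathcal E$, where $c_\kappa=(1-1/\kappa)/288$.

Fix $\eta\in(0,1/12]$ with $(4+2\alpha)\eta\le c_\kappa/2$, and put $\eta'=(p\eta)^{1/p}\le\eta$. The cube $(1-\eta)z_S+[-\eta',\eta']^d$ lies in $\mathcal X$, since $(1-\eta)^p+p\eta\le1$. Using $d\le bd\le b^2j$, every point of this cube satisfies
$$|x-z_S|\le2\eta b\sqrt j\le\rho/2,\qquad U_0(x)\le-\zeta\mathcal E+(4+2\alpha)\eta\mathcal E.$$
Also, $\mathrm{vol}(\mathcal X)\le e^d(\int e^{-|t|^p}\mathrm dt)^d$. It follows that
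$$\mu_{U_S}(B_S^c)\le\frac{\mathrm{vol}(\mathcal X)}{(2\eta')^d}\,e^{-c_\kappa\mathcal E/2}\le e^{O_{p,\kappa}(d)-c_\kappa\mathcal E/2}.$$
By (A6), this is at most $1/8$ when $A$ is large. Lemma A1, with $S$ uniform in the family, gives $8Q+1\ge N/4$. Taking $s_0$ large completes the proof. □

### Appendix B.7. Proof of Corollary 1

Let $\nu$ be uniform on $[-C,C]$, and write $\Lambda=\Lambda(L,C)$. Every $C^1$ function with $\nu_U$-mean zero can be written as $f=U'w-w'$, where $w=-e^U\int_{-C}^xfe^{-U}$ vanishes at both endpoints. Integration by parts gives
$$\mathrm{Var}\,f=\mathbb E[f'w]=\mathbb E[w'^2+U''w^2].\tag{A7}$$

*Necessity.* Take $U=Lx^2/2$ and let $w$ be the first Dirichlet eigenfunction. Then $f'=(L+\Lambda)w$. By (A7), inequality (2) with $m_1=L$ forces $L-m\le L+\Lambda$.

*Sufficiency.* We claim that $\mathbb Ew'^2\ge\Lambda\mathbb Ew^2$ whenever $U''\le L$ and $w(\pm C)=0$. If $m\ge-\Lambda$, then (A7) gives $\mathbb E[(U''-m)w^2]\le\mathrm{Var}f$. Cauchy–Schwarz applied to $\mathbb E[f'w]$ then gives (1).

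The claim is a case of a known eigenvalue comparison [22,23], and we include a two-point proof in the style of [23]. Let $\ell$ and $w>0$ be the first Dirichlet eigenvalue and eigenfunction of $-\partial^2+U'\partial$. The function $v=-e^{-U}w'$ is increasing and satisfies
$$v''+U'v'=-\ell v,\qquad v'(\pm C)=0.$$

Fix $0<\ell'<\Lambda$. Let $\psi$ solve $\psi''+Lr\psi'=-\ell'\psi$ with $\psi'(0)=1$. When $\psi(0)=0$, the function $e^{Lr^2/2}\psi'$ is an even solution of $-g''+Lrg'=\ell'g$. By Sturm comparison, it is positive on $[0,C]$. We may therefore take $\psi(0)>0$ so small that $\psi,\psi'>0$ on $[0,C]$.

Let $M>0$ be the maximum of $\{v(y)-v(x)\}/\{2\psi(r)\}$ over $x\le y$, where $r=(y-x)/2$. The boundary conditions and $\psi'>0$ force a maximizer to satisfy $-C<x<y<C$. At that point,
$$v'(x)=v'(y)=M\psi'(r),\qquad v''(y)-v''(x)\le2M\psi''(r).$$
Since $U'(y)-U'(x)\le2Lr$, subtracting the equations for $v$ at $y$ and $x$ gives $-\ell\psi\le\psi''+Lr\psi'=-\ell'\psi$. Thus $\ell\ge\ell'$, and the claim follows.

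Finally, for $m=-L$, put $t=\sqrt Lx$. The even solution of $-w''+Lxw'=Lw$ is $e^{t^2/2}-t\int_0^te^{r^2/2}\mathrm dr$. By Sturm comparison, $\Lambda\ge L$ exactly when this solution has no zero in $(-C,C)$. This is the condition $\sqrt LC\le t_*$. □

### Appendix B.8. Proof of Corollary 2

By scaling, assume that $L=1$ and $0<m\le1/2$.

Suppose that $\gamma\le m/3$. The function $V_1=\gamma(1+x^2)^{p/2}$ satisfies $V_1''\ge-\gamma$ and $0\le V_1-\gamma|x|^p\le\gamma$. The classical Brascamp–Lieb inequality [18] states that $\mathrm{Var}f\le\mathbb E[f'^2/V'']$ under a density proportional to $e^{-V}$ with $V''>0$. Apply it to $V=U+V_1$ and compare densities, as in [24]. This gives
$$\mathrm{Var}_{\nu_U}f\le e^\gamma\,\mathbb E_{\nu_U}\frac{f'^2}{U''-\gamma}.$$
Since $e^\gamma(U''-m)\le U''-m+2\gamma\le U''-\gamma$, inequality (1) follows.

Conversely, assume $\mathrm{BL}(m,1)$. By (2), the density proportional to $e^{-(x-\theta)^2/2-\gamma|x|^p}$ has variance at most $1/(1-m)\le1+2m\le2$ for every $\theta$.

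We first bound $\gamma$ by a constant. This density is log-convex on $(0,b)$, where $b=\{\gamma p(1-p)\}^{1/(2-p)}$. Choose $\theta$ so that its mean is $b/2$. By Chebyshev's inequality, the density is at least $1/8$ somewhere within distance 2 of $b/2$. If $b>20$, convexity makes it at least $1/8$ on an interval longer than 8, which is impossible. Hence $\gamma\le\gamma_p$ for a constant $\gamma_p$.

Now let $F(\theta)=-\log\mathbb Ee^{-\gamma|\theta+Z|^p}$, with $Z$ a standard Gaussian. Its second derivative is one minus the variance above, so $F''\ge-2m$. For $\theta\ge0$, we have $\big||\theta+Z|^p-\theta^p\big|\le|Z|^p$. Jensen's inequality and the bound $\log\mathbb Ee^{\gamma|Z|}\le\gamma+\gamma^2/2$ give
$$\gamma(\theta^p-2-\gamma/2)\le F(\theta)\le\gamma(\theta^p+1).$$
Choose $\theta$ with $(2-2^p)\theta^p=7+\gamma_p$. Then
$$-2m\theta^2\le F(2\theta)-2F(\theta)+F(0)\le-\gamma.$$
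Therefore $\gamma\le C_pm$ with $C_p=2\theta^2$. □
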